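\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vv}{{\bf v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\MSR}{\mathrm{MSR}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{example}[Thm]{Example}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{On Positive Definite Diagonal Biquadratic Forms\\ of Subquadratic SOS Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hurwitz's sum-of-squares (SOS) problem with weights.
We prove that there are strictly positive coefficients $a_{ij}$ for which the diagonal biquadratic form $\sum_{i,j=1}^n a_{ij}x_i^2y_j^2$ is a sum of $n^{\log_2(7/2)+o(1)}=O(n^{1.81})$ squares of real bilinear forms.
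The Hurwitz--Radon identities give $O(n^2/\log n)$ squares, and the subquadratic identities of Hrube\v{s} use complex coefficients.
We further show that, if a fixed nonnegative matrix has a nonsingular $2\times2$ submatrix with positive entries, then the diagonal forms given by its large Kronecker powers have real SOS rank polynomially smaller than their number of terms.
Consequently, for every $\varepsilon>0$ and all large $n$, a power saving holds on an open set of coefficient matrices with entries in $[1,n^{\varepsilon}]$.
Finally, every $n\times n$ diagonal form, whatever its coefficients, is a sum of $O(n^{15/8})$ squares of complex bilinear forms.
The real problem with all coefficients equal is not settled by these results.

\medskip

\textbf{Keywords.} Biquadratic forms, sum-of-squares, SOS rank, diagonal forms, Hurwitz problem, induced matchings.

\medskip
\textbf{AMS subject classifications.} 11E25, 14P10, 15A63, 05D40, 90C23.
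\end{abstract}

\section{Introduction}
Let $\vx=(x_1,\dots,x_m)$ and $\vy=(y_1,\dots,y_n)$.
Each $m\times n$ matrix $a=(a_{ij})$ determines a \emph{diagonal biquadratic form}
\[
P_a(\vx,\vy)=\sum_{i=1}^m\sum_{j=1}^n a_{ij}x_i^2y_j^2 .
\]
When $a$ is real and nonnegative, we write $\sos(P_a)$ for the \emph{SOS rank} of $P_a$, that is, the least $N$ such that $P_a=f_1^2+\dots+f_N^2$ with real bilinear forms $f_1,\dots,f_N$.
The form is \emph{positive definite} if $P_a(\vx,\vy)>0$ whenever $\vx\ne0$ and $\vy\neq0$, which happens exactly when all $a_{ij}>0$.
We put
\[
\MSR(n)=\min\{\sos(P_a): a\in\R^{n\times n},\ a_{ij}>0 \text{ for all } i,j\}.
\]
Clearly $n\le \MSR(n)\le n^2$.

Xu, Cui and Qi \cite{XCQ26} studied how the diagonal structure reduces the number of squares.
Their basic tool is that a $2\times2$ block of positive terms is a sum of three squares, and of two squares if its determinant vanishes.
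Blocks of this kind are necessary for any saving: for a $0$--$1$ matrix without an all-one $2\times2$ submatrix, the SOS rank equals the number of terms \cite{CQX26}.
For general $n\times n$ SOS biquadratic forms, the maximum SOS rank has order $n^2$ \cite[Theorem 1.3]{BDZ26}.

The choice $a_{ij}=1$ is Hurwitz's problem on composition formulas \cite{Sh00}, for which the Hurwitz--Radon identities give $O(n^2/\log n)$ real squares.
The growth rate in this problem became important in complexity theory through the work of Hrube\v{s}, Wigderson and Yehudayoff \cite{HWY11}.
Hrube\v{s} \cite{Hr24} obtained the first power saving, with $O(n^{1.62})$ squares of \emph{complex} bilinear forms; see \cite[Theorem 35]{Ring26} for a later bound over $\C$.
These identities do not bound the real SOS rank, and the real and complex problems are known to have different answers \cite{ZZ26}.
To our knowledge, no family of positive definite diagonal forms, with any coefficients, was known to have real SOS rank $O(n^{2-\delta})$ for a fixed $\delta>0$.

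In this paper, we construct such families.
A nonzero determinant costs one more square in a single $2\times 2$ block, but in high dimensions it allows the cross terms of long squares to be absorbed by terms with larger coefficients.

\begin{itemize}
\item We have $\MSR(n)=O\big(n^{\log_2(7/2)}(\log n)^{5/2}\big)$, where $\log_2(7/2)=1.807\ldots$ (Theorem~\ref{thm:main}).
\item Let $a$ be a nonnegative matrix with $t$ positive entries, four of which form a nonsingular $2\times2$ submatrix. Then $\sos(P_{a^{\otimes d}})\le t^{(1-\delta)d}$ for some $\delta=\delta(a)>0$ and all large $d$. The bound persists if each coefficient is multiplied by its own factor in $[1,2]$ (Theorem~\ref{thm:kronecker}).
\item For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$, the bound $\sos(P_a)\le n^{2-\delta}$ holds on a nonempty open set of $n\times n$ matrices with entries in $[1,n^\varepsilon]$ (Corollary~\ref{cor:open}).
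\item Over any field, every $n\times n$ diagonal form is a sum of $O(n^{15/8})$ products of two bilinear forms. Over $\C$ it is therefore a sum of $O(n^{15/8})$ squares (Theorem~\ref{thm:all}).
\end{itemize}

Two ideas are taken from earlier work.
One is to index the variables by sets and to use the low rank of polynomials in intersection sizes. This is the method of Frankl and Wilson \cite{FW81}, which Hrube\v{s} \cite{Hr24} applied to composition formulas.
The other comes from the dense Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS13}: exchanging many coordinates within a typical pair of vectors, and then pairing the old vectors with the new ones, gives atypical pairs.
What we add is the use of such exchanges to move cross terms to heavier coefficients, and an interpolation scheme (Proposition~\ref{prop:level}) that keeps the heavier parts of the Gram matrix of low rank as well.

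\section{Positive Definite Diagonal Forms}\label{sec:pd}
We call a pair $c=(i,j)$ a \textbf{cell} and write $z_c=x_iy_j$.
For cells $c=(i,j)$ and $c'=(i',j')$, put $c\circ c'=(i,j')$. Then
\begin{equation}\label{eq:cross}
z_cz_{c'}=z_{c\circ c'}\,z_{c'\circ c}.
\end{equation}
A real symmetric matrix $G$ indexed by the cells \textbf{represents} the form $\sum_{c,c'}G(c,c')z_cz_{c'}$.
If $G$ is positive semidefinite, this form is a sum of $\operatorname{rank}G$ squares of real bilinear forms.

\begin{Lem}\label{lem:gram}
Suppose that $G(c,c')=0$ for distinct cells in the same row or column, and that
\[
G(c,c')+G(c\circ c',c'\circ c)=0
\]
for cells in different rows and different columns.
Then $G$ represents $\sum_c G(c,c)z_c^2$.
\end{Lem}
\begin{proof}
The map $(c,c')\mapsto(c\circ c',c'\circ c)$ is an involution without fixed points on the ordered pairs of cells in different rows and columns.
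By \eqref{eq:cross}, the two terms in each orbit cancel.
\end{proof}

\begin{example}\label{ex:two}
For $q\ge1$,
\[
q\,z_{11}^2+q\,z_{22}^2+z_{12}^2+z_{21}^2=(z_{12}+z_{21})^2+\big(q\,z_{11}^2-2z_{11}z_{22}+q\,z_{22}^2\big).
\]
The two light terms share one square.
Its cross term is moved by \eqref{eq:cross} to the two heavy cells, where the remaining quadratic form is positive semidefinite.
\end{example}

\subsection{Forms Indexed by Subsets}\label{sec:subsets}
Fix $k\ge1$, and index both the rows and the columns by the $k$-element subsets of $[2k]=\{1,\dots,2k\}$.
To a cell $c=(A,B)$ we attach
\[
D=A\triangle B,\qquad U=A\setminus B,\qquad V=A\cap B .
\]
The \textbf{level} of $c$ is $\ell(c)=|U|$.
Since $A=U\cup V$ and $B=(D\setminus U)\cup V$, the cells of level $j$ correspond bijectively to the triples $(D,U,V)$ with
\[
|D|=2j,\qquad U\subseteq D,\ |U|=j,\qquad V\subseteq[2k]\setminus D,\ |V|=k-j .
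\]
Two cells are \textbf{related} if they have the same set $D$.
The \textbf{distance} between related cells $(D,U,V)$ and $(D,U',V')$ is the pair
\[
(g,h)=\big(|U\setminus U'|,\ |V\setminus V'|\big).
\]
It is symmetric in the two cells, and it equals $(0,0)$ only if they coincide.

\begin{Lem}\label{lem:exchange}
Distinct related cells lie in different rows and different columns.
The cells $c,c'$ are related if and only if $c\circ c'$ and $c'\circ c$ are related.
If $c,c'$ are related, of level $j$ and at distance $(g,h)$, then $c\circ c'$ and $c'\circ c$ are of level $j-g+h$ and at distance $(h,g)$.
\end{Lem}
\begin{proof}
Write $c=(A,B)$ and $c'=(A',B')$.
Given $D$, each of $A$ and $B$ determines the other, which proves the first claim.
The conditions $A\triangle B=A'\triangle B'$ and $A\triangle B'=A'\triangle B$ are equivalent, which proves the second.
For related cells we have
\[
\begin{aligned}
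A\setminus B'&=(U\cap U')\cup(V\setminus V'), &\qquad A\cap B'&=(U\setminus U')\cup(V\cap V'),\\
A'\setminus B&=(U\cap U')\cup(V'\setminus V), &\qquad A'\cap B&=(U'\setminus U)\cup(V\cap V').
\end{aligned}
\]
Thus the new level is $(j-g)+h$, and the new distance is $(|V\setminus V'|,|U\setminus U'|)$.
\end{proof}

In particular, the quantity $j+h$ is unchanged when $(c,c')$ is replaced by $(c\circ c',c'\circ c)$.
The cancellation required in Lemma~\ref{lem:gram} now reduces to a statement about univariate polynomials.

\begin{Lem}\label{lem:interp}
For every real polynomial $p$ there are real polynomials $p_0=p,\ p_1,\ p_2,\dots$ such that $\deg p_h\le h$ for $h\ge1$, and
\[
p_h(g)+p_g(h)=0\qquad\text{for all integers } g,h\ge0 \text{ with } (g,h)\neq(0,0).
\]
\end{Lem}
\begin{proof}
Let $h\ge1$ and suppose that $p_0,\dots,p_{h-1}$ have been chosen.
Let $p_h$ be the polynomial of degree at most $h$ with $p_h(g)=-p_g(h)$ for $g=0,\dots,h-1$, and $p_h(h)=0$.
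This gives the required equation for $g\le h$, and the equation is symmetric in $g$ and $h$.
\end{proof}

\begin{Prop}\label{prop:level}
Let $0\le s\le k$, and let $p_0,p_1,\dots$ be as in Lemma~\ref{lem:interp}.
For related cells $c,c'$ of level $j$ and at distance $(g,h)$ with $j+h=s$, put
\[
G(c,c')=p_h(g),
\]
and let all other entries of $G$ be zero.
Then $G$ is symmetric and represents $p_0(0)\sum_{\ell(c)=s}z_c^2$.
\end{Prop}
\begin{proof}
Symmetry is clear. The diagonal entries are $p_0(0)$ on level $s$ and zero elsewhere.
By Lemma~\ref{lem:exchange}, $G$ vanishes on distinct cells in the same row or column.
For cells in different rows and columns, the same lemma shows that $G(c,c')$ and $G(c\circ c',c'\circ c)$ are either both zero, or equal to $p_h(g)$ and $p_g(h)$ for some $(g,h)\ne(0,0)$.
Hence Lemma~\ref{lem:gram} applies.
\end{proof}

The matrix in Proposition~\ref{prop:level} is in general indefinite on the levels $j<s$.
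However, on level $j$ it depends on $U$ and $U'$ only through a polynomial of degree at most $s-j$.
We can therefore dominate it by a matrix of the same kind, belonging to level $j$ and carrying a larger weight.

\begin{Thm}\label{thm:block}
Let $0\le r\le k$. For all sufficiently large $q$, depending on $k$ and $r$, the form
\[
F_{k,r}(\vx,\vy)=\sum_{\substack{A,B\subseteq[2k],\ |A|=|B|=k\\ |A\cap B|\ge k-r}} q^{|A\cap B|}\,x_A^2y_B^2
\]
satisfies
\[
\sos(F_{k,r})\le 4^r\Big(\frac{21}{8}\Big)^{2k}.
\]
\end{Thm}
\begin{proof}
\noindent\textbf{Step 1: A matrix representing $F_{k,r}$.}
For $0\le s\le r$, define a polynomial in $g$ by
\[
p^{(s)}(g)=\frac1{\pi_s}\sum_{e=0}^{r-s}\binom{s-g}{e},\qquad \pi_s=\sum_{e=0}^{r-s}\binom se\ge 1 .
\]
Then $p^{(s)}(0)=1$.
Let $p^{(s)}_0=p^{(s)},p^{(s)}_1,\dots$ be given by Lemma~\ref{lem:interp}, and let $G_s$ be the corresponding matrix of Proposition~\ref{prop:level}.
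A cell of level $s$ has $|A\cap B|=k-s$. Hence
\[
G=\sum_{s=0}^r q^{k-s}G_s
\]
represents $F_{k,r}$.
The matrix $G$ is block diagonal, with one block $G^D$ for each set $D$, and $G^D=0$ if $|D|>2r$.

\noindent\textbf{Step 2: The blocks.}
Fix $D$ with $|D|=2j\le 2r$. The block $G^D$ is indexed by the pairs $(U,V)$.
For a polynomial $p$, let $K(p)$ be the matrix with entries $p(|U\setminus U'|)$.
Let $N_h$ be the symmetric $0$--$1$ matrix whose $(V,V')$ entry is $1$ exactly when $|V\setminus V'|=h$. Then $N_0=I$ and
\begin{equation}\label{eq:block}
G^D=\sum_{s=j}^r q^{k-s}\,K\big(p^{(s)}_{s-j}\big)\otimes N_{s-j}.
\end{equation}
The polynomials $\binom{j-g}{e}$ with $0\le e\le r-j$ form a basis of the polynomials in $g$ of degree at most $r-j$.
For $j<s\le r$ we have $\deg p^{(s)}_{s-j}\le s-j\le r-j$, so
\[
p^{(s)}_{s-j}(g)=\sum_{e=0}^{r-j}\gamma_{s,j,e}\binom{j-g}{e},
\]
where the numbers $\gamma_{s,j,e}$ do not depend on $q$.
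For $s=j$ the same formula holds with all coefficients equal to $1/\pi_j$.

For $T\subseteq D$, let $\vv_T$ be the vector whose $U$ entry is $1$ if $T\subseteq U$ and $0$ otherwise.
Since $|U\cap U'|=j-|U\setminus U'|$, we have
\begin{equation}\label{eq:inclusion}
\binom{j-|U\setminus U'|}{e}=\sum_{T\subseteq D,\ |T|=e}\vv_T(U)\,\vv_T(U').
\end{equation}
Substituting in \eqref{eq:block} gives
\begin{equation}\label{eq:psd}
G^D=q^{k-j}\sum_{\substack{T\subseteq D\\ |T|\le r-j}}\vv_T\vv_T^{\top}\otimes
\Big(\frac1{\pi_j}I+\sum_{s=j+1}^r q^{\,j-s}\,\gamma_{s,j,|T|}\,N_{s-j}\Big).
\end{equation}

\noindent\textbf{Step 3: Positivity.}
As $q\to\infty$, each of the finitely many symmetric matrices in parentheses in \eqref{eq:psd} tends to a positive multiple of $I$.
For large $q$ they are all positive definite, and so $G$ is positive semidefinite.

\noindent\textbf{Step 4: Counting the squares.}
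The summand for $T$ in \eqref{eq:psd} has rank at most the number of possible sets $V$.
Thus $\operatorname{rank}G$ is at most the number of triples $(D,T,V)$ with
\[
T\subseteq D\subseteq[2k],\qquad V\subseteq[2k]\setminus D,\qquad |D|+2|T|\le2r .
\]
Each of these satisfies $2^{2r-|D|-2|T|}\ge1$.
We sum this weight over all triples with $T\subseteq D$ and $V\cap D=\emptyset$.
An element of $[2k]$ contributes the factor $1/8$ if it lies in $T$, the factor $1/2$ if it lies in $D\setminus T$, and the factor $1$ in each of the two other cases. Therefore
\[
\operatorname{rank}G\le 4^r\Big(\frac18+\frac12+1+1\Big)^{2k}=4^r\Big(\frac{21}{8}\Big)^{2k}. \qedhere
\]
\end{proof}

\subsection{An Upper Bound for $\MSR(n)$}
The form $F_{k,r}$ has zero coefficients when $r<k$.
We remove them by adding relabelled copies of the form. The copies may overlap, because only positivity of the resulting coefficients is required.

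\begin{Lem}[Covering]\label{lem:cover}
Let $F$ be a diagonal form with nonnegative coefficients, with at most $n$ variables in each group, and with $t\geq1$ positive terms. Then
\[
\MSR(n)\le(2\ln n+2)\,n^2\,\frac{\sos(F)}{t}.
\]
\end{Lem}
\begin{proof}
Relabel the rows and the columns of $F$ by independent, uniformly random injections into $[n]$.
A given cell of $[n]\times[n]$ then has a positive coefficient with probability $t/n^2$.
Take $M=\lceil(2\ln n+1)n^2/t\rceil$ independent copies.
The probability that some cell has coefficient zero in all of them is at most $n^2\exp(-Mt/n^2)<1$.
Hence the sum of some $M$ copies is a positive definite diagonal form, of SOS rank at most $M\sos(F)$.
Since $t\le n^2$, we have $M\le(2\ln n+2)n^2/t$.
\end{proof}

\begin{Thm}\label{thm:main}
There is an absolute constant $C$ such that, for every $n\ge2$, some $n\times n$ matrix $a$ with strictly positive entries satisfies
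\[
\sos(P_a)\le C\,n^{\log_2(7/2)}(\log n)^{5/2}.
\]
In particular, $\MSR(n)=O(n^{1.81})$.
\end{Thm}
\begin{proof}
We may assume $n\ge64$.
Choose $r\ge1$ with $2^{6r}\le n<2^{6r+6}$, and put $k=3r$.
The form $F_{3r,r}$ of Theorem~\ref{thm:block} has $\binom{6r}{3r}\le n$ variables in each group.
Its number $t$ of positive terms is at least the number of cells of level $r$. By Stirling's formula,
\[
t\ge\frac{(6r)!}{r!\,r!\,(2r)!\,(2r)!}\ge c_0\,r^{-3/2}\,4^r\,3^{6r}
\]
with an absolute constant $c_0>0$. Theorem~\ref{thm:block} now gives
\[
\frac{\sos(F_{3r,r})}{t}\le\frac{r^{3/2}}{c_0}\Big(\frac78\Big)^{6r}
=O\big(n^{-\log_2(8/7)}(\log n)^{3/2}\big).
\]
Since $2-\log_2(8/7)=\log_2(7/2)$, the result follows from Lemma~\ref{lem:cover}.
\end{proof}

\begin{remark}
If $q$ is an integer, all matrices above are rational.
A rational positive semidefinite quadratic form of rank $N$ is a combination of $N$ rational squares with positive rational weights, and hence a sum of $4N$ rational squares by Lagrange's theorem.
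After clearing denominators and enlarging $C$, Theorem~\ref{thm:main} thus holds with positive integers $a_{ij}$ and with bilinear forms over $\mathbb Z$.
\end{remark}

\section{Kronecker Powers of Diagonal Forms}
The coefficients in Theorem~\ref{thm:main} are specially chosen and may differ greatly in size.
In this section we show that a power saving, with a smaller exponent, also holds for coefficients of moderate size, and that it survives perturbation.

A \textbf{matching} is a set of cells in distinct rows and distinct columns.
The next lemma extends Example~\ref{ex:two}.

\begin{Lem}[Absorption]\label{lem:absorb}
Let $b$ be a nonnegative matrix whose positive cells are partitioned into a set $S$ and matchings $M_1,\dots,M_R$.
Assume that $c\circ c'\in S$ whenever $c,c'$ are distinct cells of the same matching, and put
\[
\rho(c,c')=\sqrt{\frac{b_c\,b_{c'}}{b_{c\circ c'}\,b_{c'\circ c}}}\, .
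\]
For $s\in S$, let $\Lambda(s)$ be the sum of $\rho(c,c')$ over all such ordered pairs with $c\circ c'=s$.
If $\Lambda(s)\le1$ for every $s\in S$, then $\sos(P_b)\le R+|S|$.
\end{Lem}
\begin{proof}
Put $Z_c=\sqrt{b_c}\,z_c$. By \eqref{eq:cross},
\[
P_b-\sum_{i=1}^R\Big(\sum_{c\in M_i}Z_c\Big)^2
=\sum_{s\in S}Z_s^2-\sum_{i=1}^R\ \sum_{\substack{c,c'\in M_i\\ c\ne c'}}\rho(c,c')\,Z_{c\circ c'}Z_{c'\circ c}.
\]
The right side is a quadratic form in $(Z_s)_{s\in S}$ with matrix $I-H$, where $H$ is symmetric and nonnegative and has row sums $\Lambda(s)\le1$.
Hence $I-H$ is positive semidefinite, and the right side is a sum of at most $|S|$ squares.
\end{proof}

The $d$-th Kronecker power $a^{\otimes d}$ has the entry $a_{i_1j_1}\cdots a_{i_dj_d}$ in row $(i_1,\dots,i_d)$ and column $(j_1,\dots,j_d)$.
If $a$ has $t$ positive entries, then $P_{a^{\otimes d}}$ has $t^d$ terms.

\begin{Thm}\label{thm:kronecker}
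Let $a$ be a nonnegative matrix with $t$ positive entries.
Assume that some $2\times2$ submatrix of $a$ has four positive entries and nonzero determinant.
Then there are $\delta>0$ and $d_0$, depending only on $a$, such that
\[
\sos(P_b)\le t^{(1-\delta)d}
\]
for all $d\ge d_0$ and all matrices $b$ with $a^{\otimes d}\le b\le2a^{\otimes d}$ entrywise.
\end{Thm}
\begin{proof}
After permuting rows and columns, we may assume that $a_{11},a_{12},a_{21},a_{22}>0$ and
\[
\kappa=\frac{a_{11}a_{22}}{a_{12}a_{21}}>1 .
\]
Fix $\eta$ and $\theta$ with
\[
0<\eta<\frac1{2t},\qquad \Big(\frac{1+2t\eta}{1-2t\eta}\Big)^2\le\kappa^{1/2},\qquad 1<\theta<\min\Big\{\frac54,\ \kappa^{1/8}\Big\}.
\]
Put $u=\lfloor\eta d\rfloor$ and $\lambda=\lceil\theta^u\rceil$. Throughout the proof, $d$ is large in terms of these constants.

\noindent\textbf{Step 1: Typical cells.}
A positive cell of $b$ is a word of length $d$ whose letters are the $t$ positive cells of $a$.
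Its \emph{type} $\nu$ lists the number of occurrences of each letter.
Let $L_\nu$ be the set of words of type $\nu$. There are at most $(d+1)^t$ types, and the permutations of the $d$ positions act transitively on each $L_\nu$.
We call a type, and each word of that type, \emph{typical} if all its entries differ from $d/t$ by at most $\eta d/10$.
Let $S$ be the set of words that are not typical. Hoeffding's inequality for the binomial distribution \cite{Ho63} gives
\begin{equation}\label{eq:S}
|S|\le2t\exp(-\eta^2d/50)\,t^d .
\end{equation}

\noindent\textbf{Step 2: One matching of each typical type.}
Let $\nu$ be typical.
In a word of type $\nu$, select $u$ positions with the letter $(1,2)$ and $u$ positions with the letter $(2,1)$. This is possible since $d/t>2\eta d$.
A rearrangement of these $2u$ letters is described by the $u$-element set $U$ of selected positions that receive $(1,2)$.
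For fixed $U$, the number of sets $U'$ with $|U\setminus U'|<u/4$ is at most
\[
\Big(\sum_{g\le u/4}\binom ug\Big)^2\le\Big(3^{u/4}\Big(\frac43\Big)^u\Big)^2 .
\]
As $\binom{2u}{u}\ge4^u/(2u+1)$, a greedy choice gives at least $(3\sqrt3/4)^u/(2u+1)\ge\lambda$ sets $U$ with $|U\setminus U'|\ge u/4$ for any two of them.
Keep $\lambda$ of these sets. The corresponding words form a matching $M_\nu\subseteq L_\nu$.

Let $c,c'\in M_\nu$ be distinct, and let $g=|U\setminus U'|$, so that $u/4\le g\le u$.
The word $c\circ c'$ arises from $c$ by changing $g$ letters $(1,2)$ to $(1,1)$ and $g$ letters $(2,1)$ to $(2,2)$. Denote its type by $\nu[g]$.
Since $g\ge u/4>\eta d/5$, the letter $(1,1)$ occurs too often for $\nu[g]$ to be typical. Thus $c\circ c'\in S$.
The words $c$ and $c'$ differ in $2g$ positions, and so
\begin{equation}\label{eq:rho}
\rho(c,c')\le2\kappa^{-g}.
\end{equation}
Comparing the two multinomial coefficients factor by factor, we also obtain
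\begin{equation}\label{eq:ratio}
\frac{|L_\nu|}{|L_{\nu[g]}|}\le\Big(\frac{d/t+2\eta d}{d/t-2\eta d}\Big)^{2g}\le\kappa^{g/2}.
\end{equation}
All these statements also hold for the image of $M_\nu$ under any permutation of the positions.

\noindent\textbf{Step 3: Random copies.}
For each typical $\nu$, take
\[
R_\nu=\Big\lceil(d\ln t+2)\frac{|L_\nu|}{\lambda}\Big\rceil\le(d\ln t+3)\frac{|L_\nu|}{\lambda}
\]
images of $M_\nu$ under uniformly random permutations of the positions, with all choices independent.
A word of $L_\nu$ lies in a given image with probability $\lambda/|L_\nu|$.
Hence the probability that some typical word lies in no image is at most $t^d\exp(-d\ln t-2)=\exp(-2)$.

Fix $s\in S$, and define $\Lambda(s)$ as in Lemma~\ref{lem:absorb}, summing over all the chosen images.
A matching contains at most one ordered pair with $c\circ c'=s$.
By \eqref{eq:rho}, $\Lambda(s)$ is therefore a sum of independent random variables with values in $[0,\beta]$, where $\beta=2\kappa^{-u/4}$.
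For each of the at most $\lambda^2$ ordered pairs in $M_\nu$, the image of $c\circ c'$ is uniformly distributed on $L_{\nu[g]}$.
By \eqref{eq:rho} and \eqref{eq:ratio}, one image of $M_\nu$ thus contributes at most $2\lambda^2\kappa^{-u/8}/|L_\nu|$ in expectation.
Since $\theta<\kappa^{1/8}$, we get for large $d$
\[
\E\,\Lambda(s)\le2(d+1)^t(d\ln t+3)\,\lambda\,\kappa^{-u/8}\le\frac14 .
\]
A random variable $X\in[0,\beta]$ satisfies $\E\exp(X/\beta)\le1+2\,\E X/\beta\le\exp(2\,\E X/\beta)$.
By independence and Markov's inequality,
\[
\Pr\big(\Lambda(s)>1\big)\le\exp\Big(\frac{2\,\E\Lambda(s)-1}{\beta}\Big)\le\exp\big(-\kappa^{u/4}/4\big).
\]
This bound, multiplied by $t^d$, tends to zero.
So for large $d$ there is a choice of images that covers all typical words and has $\Lambda(s)\le1$ for every $s\in S$.

\noindent\textbf{Step 4: Counting the squares.}
Keep each typical word in just one of the images that contain it. This does not increase any $\Lambda(s)$.
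Lemma~\ref{lem:absorb} and \eqref{eq:S} give
\[
\sos(P_b)\le\sum_\nu R_\nu+|S|\le\Big(\frac{d\ln t+3}{\lambda}+2t\exp(-\eta^2d/50)\Big)t^d .
\]
The factor in parentheses does not depend on $b$ and decays exponentially in $d$, which proves the theorem.
\end{proof}

\begin{Cor}\label{cor:open}
For every $\varepsilon>0$ there is $\delta>0$ with the following property.
For all large $n$, there is a nonempty open set of matrices $b\in\R^{n\times n}$ with $1\le b_{ij}\le n^{\varepsilon}$ and $\sos(P_b)\le n^{2-\delta}$.
\end{Cor}
\begin{proof}
Apply Theorem~\ref{thm:kronecker} to the $2\times2$ matrix with $a_{11}=2^{\varepsilon/2}$ and $a_{12}=a_{21}=a_{22}=1$, and let $\delta\in(0,1)$ be the resulting constant.
Choose $d$ with $n\le2^d<2n$, and let $a'$ be an $n\times n$ submatrix of $a^{\otimes d}$.
Consider the open set of matrices $b$ with $a'<b<2a'$ entrywise.
For large $n$, their entries lie between $1$ and $2(2n)^{\varepsilon/2}\le n^\varepsilon$.
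Each such $P_b$ arises from a form covered by Theorem~\ref{thm:kronecker} by setting some variables to zero.
Hence $\sos(P_b)\le(2n)^{2-2\delta}\le n^{2-\delta}$ for large $n$.
\end{proof}

\begin{remark}
A matrix with positive entries satisfies the hypothesis of Theorem~\ref{thm:kronecker} unless it has rank one.
In that case, rescaling the variables turns $P_{a^{\otimes d}}$ into the Hurwitz form.
Thus, among the Kronecker powers of positive matrices, Hurwitz's original problem is the only case not covered.
\end{remark}

\section{Diagonal Forms with Arbitrary Coefficients}
In Lemma~\ref{lem:absorb}, the sizes of the coefficients matter only for positivity.
If positivity is not required, a power saving holds for all coefficients at once.
For comparison, a general $n\times n$ biquadratic form over $\C$ is not a sum of fewer than $n^2/8$ products of bilinear forms, since each product has $2n^2$ parameters and the space of forms has dimension greater than $n^4/4$.

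\begin{Thm}\label{thm:all}
There is an absolute constant $C$ such that, over any field, every $n\times n$ diagonal form is a sum of at most $Cn^{15/8}$ products of two bilinear forms.
Consequently, every complex diagonal form is a sum of at most $2Cn^{15/8}$ squares of complex bilinear forms, and every real diagonal form is a difference of two forms of SOS rank at most $Cn^{15/8}$.
\end{Thm}
\begin{proof}
Assume $n\ge2$, and let $k$ be minimal with $\binom{2k}{k}\ge n$. Then $2^{2k}=O(n\log n)$.
After adding zero coefficients, we may use the indexing of Section~\ref{sec:subsets}. Put $r=\lfloor5k/17\rfloor$.

\noindent\textbf{Step 1: The levels above $r$.}
For $j>r$, the polynomial
\[
\varphi_j(g)=(-1)^{j-r-1}\binom{g-1}{j-r-1}
\]
equals $1$ at $g=0$ and vanishes at $g=1,\dots,j-r-1$.
It has degree $j-r-1$ and takes integer values at the integers. So there are integers $\gamma_{j,e}$ with
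\[
\varphi_j(g)=\sum_{e=0}^{j-r-1}\gamma_{j,e}\binom{j-g}{e}.
\]
Fix $D$ and $V$ with $|D|=2j$, and write $a_U$ and $z_U$ for the coefficient and the monomial of the cell $(D,U,V)$.
By \eqref{eq:inclusion}, over any field,
\begin{equation}\label{eq:products}
\sum_{\substack{T\subseteq D\\ |T|<j-r}}\gamma_{j,|T|}\Big(\sum_{U\supseteq T}a_Uz_U\Big)\Big(\sum_{U'\supseteq T}z_{U'}\Big)
=\sum_{U,U'}\varphi_j(|U\setminus U'|)\,a_Uz_Uz_{U'} .
\end{equation}
The terms with $U=U'$ on the right add up to $\sum_Ua_Uz_U^2$.
Every other nonzero term has $g=|U\setminus U'|\ge j-r$.
By \eqref{eq:cross} and Lemma~\ref{lem:exchange} with $h=0$, such a term is divisible by $z_c$ for a cell $c$ of level $j-g\le r$.

\noindent\textbf{Step 2: The remaining levels.}
Subtract from $P_a$ the left sides of \eqref{eq:products} for all $j>r$ and all $D,V$.
Every term of the difference is divisible by some $z_c$ with $\ell(c)\le r$.
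So the difference can be written as $\sum_{\ell(c)\le r}z_cf_c$ with bilinear forms $f_c$.

\noindent\textbf{Step 3: Counting the products.}
Step 1 uses one product for each triple $(D,T,V)$ that occurs, and these triples satisfy $|D|-2|T|\ge2r$.
We sum the weight $(11/6)^{|D|-2|T|-2r}$ over all triples, as in the proof of Theorem~\ref{thm:block}. This bounds their number by
\[
\Big(\frac{11}{6}\Big)^{-2r}\Big(2+\frac{11}{6}+\frac{6}{11}\Big)^{2k}=\Big(\frac{11}{6}\Big)^{-2r}\Big(\frac{289}{66}\Big)^{2k}.
\]
Step 2 uses one product for each cell with $|A\triangle B|\le2r$.
Summing the weight $(12/5)^{2r-|A\triangle B|}$ over all pairs of subsets bounds their number by $(12/5)^{2r}(17/6)^{2k}$. Now
\[
\log_2\frac{289}{66}-\frac5{17}\log_2\frac{11}{6}=1.8733\ldots,\qquad
\log_2\frac{17}{6}+\frac5{17}\log_2\frac{12}{5}=1.8739\ldots
\]
Hence the total number of products is $O\big((2^{2k})^{1.874}\big)=O(n^{15/8})$.

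The last two assertions follow from $fg=\big(\frac{f+g}{2}\big)^2-\big(\frac{f-g}{2}\big)^2$.
\end{proof}

\begin{remark}
For equal coefficients, the exponent of Hrube\v{s} \cite{Hr24} is smaller than $15/8$.
Applied to each rank-one summand of $a$, his theorem gives $O(n^{1.62}\operatorname{rank}a)$ complex squares, which exceeds $n^2$ for a general matrix $a$.
Theorem~\ref{thm:all} has no dependence on $a$, and in particular it applies to all the simple forms of \cite{XCQ26}.
\end{remark}

\section{Concluding Remarks}
We have shown that a diagonal biquadratic form with $n^2$ positive terms can be a sum of $O(n^{1.81})$ real squares.
A power saving over $\R$ also holds for the large Kronecker powers of every positive matrix of rank at least two, and over $\C$ it holds for every diagonal form.
Table~\ref{tab:bounds} compares these results with the earlier bounds quoted in the introduction.

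\begin{table}[h]
\centering
\caption{Upper bounds on the number of squares for $n\times n$ diagonal forms}\label{tab:bounds}
\begin{tabular}{c|c|c|c}
Coefficients $a_{ij}$ & Field & Number of squares & Source\\ \hline
all equal to $1$ & $\R$ & $O(n^2/\log n)$ & Hurwitz--Radon, see \cite{Sh00}\\
all equal to $1$ & $\C$ & $O(n^{1.62})$ & \cite{Hr24}, see also \cite{Ring26}\\
suitable positive numbers & $\R$ & $O(n^{1.81})$ & Theorem~\ref{thm:main}\\
an open set, in $[1,n^\varepsilon]$ & $\R$ & $O(n^{2-\delta(\varepsilon)})$ & Corollary~\ref{cor:open}\\
arbitrary & $\C$ & $O(n^{15/8})$ & Theorem~\ref{thm:all}\\
\end{tabular}
\end{table}

We do not claim that any of our exponents is optimal.
We have no superlinear lower bound for $\MSR(n)$, and it would be interesting to know whether $\MSR(n)=n^{1+o(1)}$.

Our real constructions need unequal coefficients, and the saving $\delta$ in the proof of Theorem~\ref{thm:kronecker} tends to zero as $\kappa\to1$.
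They therefore give no new bound for the real Hurwitz form.
Whether its SOS rank exceeds $\MSR(n)$ by a power of $n$ is a natural next question.

\begin{thebibliography}{99}

\bibitem{AMS13} N. Alon, A. Moitra and B. Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications'', \emph{Journal of the European Mathematical Society} \textbf{15} (2013) 1575--1596.

\bibitem{BDZ26} G. Blekherman, A. Dunbar and K. Zhou, ``Pythagoras numbers of biquadratic forms'', 2026, arXiv:2612.06574.

\bibitem{CQX26} C. Cui, L. Qi and Y. Xu, ``The sum of squares rank of biquadratic forms and the Zarankiewicz number'', 2026, arXiv:2602.07844.

\bibitem{FW81} P. Frankl and R.M. Wilson, ``Intersection theorems with geometric consequences'', \emph{Combinatorica} \textbf{1} (1981) 357--368.

\bibitem{Ho63} W. Hoeffding, ``Probability inequalities for sums of bounded random variables'', \emph{Journal of the American Statistical Association} \textbf{58} (1963) 13--30.

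\bibitem{Hr24} P. Hrube\v{s}, ``A subquadratic upper bound on sum-of-squares composition formulas'', in: \emph{39th Computational Complexity Conference (CCC 2024)}, LIPIcs \textbf{300}, 2024.

\bibitem{HWY11} P. Hrube\v{s}, A. Wigderson and A. Yehudayoff, ``Non-commutative circuits and the sum-of-squares problem'', \emph{Journal of the American Mathematical Society} \textbf{24} (2011) 871--898.

\bibitem{Sh00} D.B. Shapiro, \emph{Compositions of Quadratic Forms}, de Gruyter Expositions in Mathematics \textbf{33}, de Gruyter, Berlin, 2000.

\bibitem{XCQ26} Y. Xu, C. Cui and L. Qi, ``On the SOS rank of simple and diagonal biquadratic forms'', 2026, arXiv:2601.19195.

\bibitem{ZZ26} C. Zhang and H. Zhu, ``The Hurwitz sum-of-squares problem depends on the base field'', 2026, arXiv:2605.00590.

\bibitem{Ring26} ``A refutation of \#ETH via ring CSPs, and its algorithmic consequences'', preprint, 2026, arXiv:2612.34699.

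\end{thebibliography}

\end{document}
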